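# On the longest quasi-nonexpansive extragradient step under Minty's condition

Claude

*Autonomous unpublished manuscript*

**Keywords:** Quasi-nonexpansive operator; Extragradient method; Split variational inequality problem; Exact lower bound

## Abstract

Kraikaew and Saejung solved split variational inequality problems by showing that the extragradient operator of a monotone $\kappa$-Lipschitz operator, which costs two evaluations, is strongly quasi-nonexpansive for steps below $1/\kappa$. Their estimate uses monotonicity only through Minty's inequality at the solutions. Under this weaker hypothesis, and over all closed convex constraint sets, we prove that the step threshold for fixed-coefficient schemes with $k$ evaluations and any number of projections is exactly $\sqrt{\lfloor k^2/4\rfloor}/\kappa$. When Minty's inequality holds with a modulus $0<\mu\le\kappa$, we also find the exact best dimension-free error factor of all deterministic or randomized methods with $k$ evaluations. For monotone operators, we show that the threshold lies between $0.503(k-1)/\kappa$ and $0.77k/\kappa$, so it is strictly larger for large $k$.

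## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$ and let $f:\mathcal H\to\mathcal H$. Put

$$\operatorname{VIP}(C,f):=\{q\in C:\langle f(q),y-q\rangle\ge0\text{ for all }y\in C\}.$$

Given such pairs $(C,f)$ in $\mathcal H_1$ and $(Q,g)$ in $\mathcal H_2$ and a nonzero bounded linear operator $A:\mathcal H_1\to\mathcal H_2$, the *split variational inequality problem* (SVIP) of Censor et al. [1] asks for

$$\hat x\in\operatorname{VIP}(C,f)\quad\text{such that}\quad A\hat x\in\operatorname{VIP}(Q,g).$$

Kraikaew and Saejung approached SVIP through the following result.

**Theorem 1.1.** (See [6, Theorem 3.2].) *Let $U:\mathcal H_1\to\mathcal H_1$ be strongly quasi-nonexpansive and $T:\mathcal H_2\to\mathcal H_2$ quasi-nonexpansive, with $I-U$ and $I-T$ demiclosed at zero and $\Gamma:=\{x\in\operatorname{Fix}(U):Ax\in\operatorname{Fix}(T)\}\ne\emptyset$. Let $\gamma\in\,]0,1/\|A\|^2[$, $\alpha_n\in\,]0,1[$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. For every $x_0\in\mathcal H_1$, the sequence*

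$$x_{n+1}=\alpha_nx_0+(1-\alpha_n)U\big(x_n+\gamma A^*(T-I)Ax_n\big)\tag{1}$$

*converges strongly to $P_\Gamma x_0$.*

To apply it, one has to turn a monotone $\kappa$-Lipschitz operator $f$ into an operator $S$ satisfying

$$\|Sx-q\|\le\|x-q\|\quad\text{for all }x\in\mathcal H,\ q\in\operatorname{VIP}(C,f).\tag{2}$$

As observed in [6], the operator $P_C(I-\lambda f)$, which evaluates $f$ once, may fail. Korpelevich's operator $P_C(I-\lambda fP_C(I-\lambda f))$ [4], which evaluates $f$ twice, works for $0<\lambda\le1/\kappa$ [6, Lemma 4.3]. How long a step can be made with $k$ evaluations?

In the proof of that lemma, monotonicity enters only through the case $\mu=0$ of *Minty's condition*

$$\langle f(y),y-q\rangle\ge\mu\|y-q\|^2\quad\text{for all }y\in C,\ q\in\operatorname{VIP}(C,f).\tag{3}$$

This is a standard hypothesis, both for $\mu=0$ [16] and for $\mu>0$ [5]. Like quasi-nonexpansiveness, it compares a point only with the solutions.

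Sharp step sizes have been studied for particular methods (see, e.g., [14]). For whole classes of methods, the bounds known to us do not meet. Write $\sigma=\mu/\kappa$. Under (3), the method of Kotsalis et al. [5] reduces the error at the rate $(1+\sigma)^{-1/2}$ per evaluation. Lower bounds of the form $1-O(\sigma)$ come from affine strongly monotone problems [19]; the best constant we know is $1-\frac{4}{3\sqrt3}\sigma+o(\sigma)$, due to Shugart and Altschuler [15]. Exact results are available for smooth strongly convex minimization [2] and for fixed points of contractions [10].

In this paper, we give exact answers for constrained problems satisfying (3).

- For $\mu=0$, the longest step of a fixed-coefficient scheme satisfying (2) is $\sqrt{\lfloor k^2/4\rfloor}/\kappa$ (Theorem 3.1). No such scheme has a longer step per evaluation than the operator used in [6].
- For $0<\mu\le\kappa$, we determine the optimal error factor of arbitrary methods for every $k$, the dimension being unrestricted (Theorem 3.3). The optimal rate per evaluation is $\sqrt{1+\sigma^2/4}-\sigma/2$.

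Our extremal examples are not monotone. Section 4 shows that this is unavoidable in the first result when $k$ is large, and gives the consequences for (1).

## 2. Definitions and preliminaries

An operator $S$ is *quasi-nonexpansive* if $\operatorname{Fix}(S)\neq\emptyset$ and $\|Sx-q\|\le\|x-q\|$ for all $x$ and all $q\in\operatorname{Fix}(S)$. It is *strongly quasi-nonexpansive* if, moreover, $x_n-Sx_n\to0$ whenever $\{x_n\}$ is bounded and $\|x_n-q\|-\|Sx_n-q\|\to0$ for some $q\in\operatorname{Fix}(S)$. We call $I-S$ *demiclosed at zero* if $x_n\rightharpoonup x$ and $x_n-Sx_n\to0$ imply $Sx=x$. The projection onto $C$ satisfies

$$\|z-w\|^2\ge\|P_Cw-w\|^2+\|z-P_Cw\|^2\quad\text{for all }z\in C,\ w\in\mathcal H.\tag{4}$$

For $\kappa>0$ and $\mu\ge0$, let $\mathcal M(\kappa,\mu)$ be the class of pairs $(C,f)$, in all real Hilbert spaces, such that $f$ is $\kappa$-Lipschitz, $\operatorname{VIP}(C,f)\ne\emptyset$ and (3) holds. In the proofs we take $\kappa=1$, replacing $f$ by $f/\kappa$.

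**Definition 2.1.** A *$k$-scheme* is a finite list of instructions which starts from a point $x$ and produces further *points* and *values*. An instruction produces one of the following:

- the value $f(z)$, where $z$ is an earlier point (at most $k$ times in all);
- the point $P_Cz$, where $z$ is an earlier point;
- an affine combination of earlier points plus a linear combination of earlier values, which is again a point.

The coefficients do not depend on $C$, $f$ or $x$. The last point is denoted by $Sx$. If $C=\mathcal H$ and $f\equiv v$, every point $z$ has the form $x-c_zv$, where $c_z$ depends only on the list. The number $c_z$ of the last point is the *step* of the scheme.

Thus Korpelevich's operator is a $2$-scheme with step $\lambda$, and its $n$th power is a $2n$-scheme with step $n\lambda$.

**Definition 2.2.** A *$k$-method* is given $C$, $x$, $\kappa$ and $\mu$. It evaluates $f$ at $k$ points of $\mathcal H$ and then outputs a point. Each of these $k+1$ points may depend in any way on the data and on the values already obtained. A *randomized* $k$-method is a random choice of such a method, made independently of $f$.

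**Proposition 2.3.**

(a) *If $f$ is continuous, $q\in C$ and $\langle f(y),y-q\rangle>0$ for all $y\in C\setminus\{q\}$, then $\operatorname{VIP}(C,f)=\{q\}$.*

(b) *Let $G$ be a function on a compact box which is concave in each variable separately. If $G$ vanishes at one vertex and is positive at the others, then it is positive everywhere except at that vertex.*

**Proof.** (a) For $z\in C$, put $y=q+s(z-q)$, divide by $s$ and let $s\downarrow0$. This gives $q\in\operatorname{VIP}(C,f)$. Any other $y\in C$ has $\langle f(y),q-y\rangle<0$, so it is not a solution.

(b) Applying concavity to one variable at a time bounds $G(u)$ below by a convex combination of the vertex values. This combination is concentrated at one vertex only if $u$ is that vertex. $\square$

## 3. Main results

### 3.1. The longest step

Throughout, let $h_k:=\sqrt{\lfloor k^2/4\rfloor}=\sqrt{\lceil k/2\rceil\lfloor k/2\rfloor}$. The first values are $0,1,\sqrt2,2,\sqrt6,3$.

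**Theorem 3.1.**

(a) *Let $k\ge1$. For every $k$-scheme with step $\lambda>h_k/\kappa$, there are a box $C\subset\mathbb R^{k+1}$ containing $0$ and an affine operator $f$ such that $(C,f)\in\mathcal M(\kappa,0)$, $\operatorname{VIP}(C,f)=\{q\}$ with $q\neq0$, and*

$$\|S0-q\|>\|0-q\|.$$

(b) *Let $k\ge2$ and $0<\lambda\le h_k/\kappa$. There is a $k$-scheme with step $\lambda$ such that*

$$\|Sx-q\|^2\le\|x-q\|^2-\frac{1-\lambda\kappa/h_k}{k+1}\|x-Sx\|^2$$

*for all $(C,f)\in\mathcal M(\kappa,0)$, $x\in\mathcal H$ and $q\in\operatorname{VIP}(C,f)$. If $\lambda<h_k/\kappa$, then $S$ is strongly quasi-nonexpansive and $\operatorname{Fix}(S)=\operatorname{VIP}(C,f)$.*

The optimal schemes of this section come from one recursion. Given $\mu\ge0$ and weights $b_1=0$ and $b_2,\dots,b_{k+1}\ge0$, put $m_i:=1+2\mu\sum_{j\le i}b_j$ and

$$\begin{cases}y_1=P_Cx,\\[2pt] y_i=P_C\Big(\dfrac1{m_{i-1}}\Big[x+\displaystyle\sum_{j<i}b_j\big(2\mu y_j-f(y_j)\big)-b_if(y_{i-1})\Big]\Big),\quad 2\le i\le k+1,\\[2pt] Sx=y_{k+1}.\end{cases}\tag{5}$$

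This is a $k$-scheme, and it evaluates $f$ only on $C$. Its form is that of optimistic dual averaging [12,17], which combines ideas of Popov [11] and Nesterov [9]. Our contribution is the choice of weights and the proof that nothing does better.

**Lemma 3.2.** *Let $(C,f)\in\mathcal M(1,\mu)$ and $q\in\operatorname{VIP}(C,f)$. Put $d_0:=\|x-y_1\|$ and $d_i:=\|y_{i+1}-y_i\|$ for $1\le i\le k$. For all positive numbers $a_0,\dots,a_{k+1}$,*

$$\|x-q\|^2\ge d_0^2+\sum_{i=1}^k\Big(m_i-\frac{b_ia_{i-1}+b_{i+1}a_{i+1}}{a_i}\Big)d_i^2+\Big(m_{k+1}-\frac{b_{k+1}a_k}{a_{k+1}}\Big)\|Sx-q\|^2.$$

**Proof.** For $1\le i\le k+1$, define

$$\Psi_i(z):=\|z-x\|^2+2\sum_{j\le i}b_j\big(\langle f(y_j),z-y_j\rangle+\mu\|z-y_j\|^2\big).$$

Let $i\ge2$ and let $w_i$ be the argument of $P_C$ in the definition of $y_i$. The function $\Psi_{i-1}(z)+2b_i\langle f(y_{i-1}),z-y_i\rangle$ differs from $m_{i-1}\|z-w_i\|^2$ by a constant. By (4), it is at least $\Psi_{i-1}(y_i)+m_{i-1}\|z-y_i\|^2$ on $C$. Since $\|f(y_i)-f(y_{i-1})\|\le d_{i-1}$, we get

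$$\Psi_i(z)\ge\Psi_{i-1}(y_i)+m_i\|z-y_i\|^2-2b_id_{i-1}\|z-y_i\|\quad\text{for all }z\in C.$$

Set $y_{k+2}:=q$ and $d_{k+1}:=\|Sx-q\|$. Take $z=y_{i+1}$ and sum over $2\le i\le k+1$. We have $\Psi_1(y_2)\ge d_0^2+d_1^2$ by (4) and $\Psi_{k+1}(q)\le\|x-q\|^2$ by (3). Hence

$$\|x-q\|^2\ge d_0^2+\sum_{i=1}^{k+1}m_id_i^2-2\sum_{i=2}^{k+1}b_id_{i-1}d_i.$$

Now use $2d_{i-1}d_i\le\frac{a_i}{a_{i-1}}d_{i-1}^2+\frac{a_{i-1}}{a_i}d_i^2$. $\square$

**Proof of Theorem 3.1.** (a) Following a classical idea (see [8]), we construct an operator which releases one new coordinate per evaluation. For $t>0$ and $0\le j\le k$, let $p_j=t$ for odd $j$ and $p_j=1/t$ for even $j$. Then $p_{j-1}p_j=1$ and

$$\inf_{t>0}\sum_{j=1}^kp_j^2=\inf_{t>0}\big(\lceil k/2\rceil t^2+\lfloor k/2\rfloor t^{-2}\big)=2h_k.$$

Fix $t$ with $\sum_{j=1}^kp_j^2<2\lambda$. Let $R\ge1$ and $\delta:=1/(R+2)$, with $R$ so large that $\delta<p_k$ and $|c_z|\delta\le1$ for every point $z$ of the scheme. Define

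$$C:=\prod_{j=1}^k[0,p_j]\times[-1,R],\qquad q:=(p_1,\dots,p_k,R),$$

$$f(u):=(-p_0,-u_1,\dots,-u_{k-1},\delta-u_k).$$

The operator $f$ is $1$-Lipschitz. With $u_0:=p_0$, the function

$$G(u):=\langle f(u),u-q\rangle=\sum_{j=1}^ku_{j-1}(p_j-u_j)+(u_k-\delta)(R-u_{k+1})$$

is affine in each variable and vanishes at $q$.

Let $u\ne q$ be a vertex of $C$. If $u_j=0$ for some $1\le j\le k$, the first such $j$ contributes $p_{j-1}p_j=1$, so $G(u)\ge1-\delta(R+1)>0$. Otherwise $u_{k+1}=-1$ and $G(u)=(p_k-\delta)(R+1)>0$. By Proposition 2.3, $\operatorname{VIP}(C,f)=\{q\}$ and $(C,f)\in\mathcal M(1,0)$.

Run the scheme from $x=0$. We claim that, while $j$ evaluations have been made:

- the coordinates $j+1,\dots,k$ of every point and every value are zero;
- every value has last coordinate $\delta$, and every point $z$ has last coordinate $-c_z\delta$.

This follows by induction along the list. Combinations preserve both properties. So does $P_C$, because it acts coordinatewise and $|c_z|\delta\le1$. If $j<k$, the next evaluation is at a point with $u_{j+1}=\dots=u_k=0$. Its value therefore has zero coordinates $j+2,\dots,k$ and last coordinate $\delta$.

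In particular, the last coordinate of $S0$ is $-\lambda\delta$. Hence

$$\|S0-q\|^2-\|q\|^2\ge(R+\lambda\delta)^2-R^2-\sum_{j=1}^kp_j^2\ge\frac{2\lambda R}{R+2}-\sum_{j=1}^kp_j^2,$$

which is positive for large $R$.

(b) If $k$ is even, let $a_i=1$ for all $i$, $\beta_i=1$ for even $i$ and $\beta_i=0$ for odd $i$. If $k=2n+1$, let

$$a_{2j}=\sqrt{n+1},\quad a_{2j+1}=\sqrt n,\quad \beta_{2j}=\frac{n+1-j}{\sqrt{n(n+1)}},\quad\beta_{2j+1}=\frac{j}{\sqrt{n(n+1)}}.$$

In both cases $\beta_1,\dots,\beta_{k+1}\ge0$, $\beta_1=\beta_{k+1}=0$, $\beta_2>0$, $\sum_{i=1}^k\beta_i=h_k$, and

$$\beta_ia_{i-1}+\beta_{i+1}a_{i+1}=a_i\quad\text{for }1\le i\le k.$$

Use (5) with $\mu=0$ and $b_i=\lambda\beta_i/h_k$. Its step is $\lambda$, and Lemma 3.2 gives

$$\|x-q\|^2-\|Sx-q\|^2\ge\Big(1-\frac\lambda{h_k}\Big)\sum_{i=0}^kd_i^2.\tag{6}$$

Since $\|x-Sx\|\le\sum_{i=0}^kd_i$, the stated inequality follows. Taking $x=q$ gives $Sq=q$.

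Finally, let $\lambda<h_k$. If $Sx=x$, then (6) yields $x=y_1=y_2=P_C(x-b_2f(x))$, so $x\in\operatorname{VIP}(C,f)$. Strong quasi-nonexpansiveness now follows from the stated inequality. $\square$

### 3.2. The best error factor of arbitrary methods

The step in Definition 2.1 is a property of fixed coefficients. When $\mu>0$, the solution is unique and progress can be measured directly, so this restriction can be dropped.

For $\sigma\in\,]0,1]$, consider the Fibonacci polynomials $F_0=0$, $F_1=1$, $F_{i+1}=\sigma F_i+F_{i-1}$. They satisfy Cassini's identity $F_{k-1}F_{k+1}-F_k^2=(-1)^k$. Put

$$\theta_k:=\begin{cases}\dfrac1{F_k+\sqrt{F_{k-1}F_{k+1}}}&\text{if }F_{k-1}\ge\sigma^2F_{k+1},\\[10pt]\sqrt{\dfrac{\sigma}{F_{k+1}F_{k+2}}}&\text{otherwise.}\end{cases}$$

The first case occurs whenever $k\ge2$ and $\sigma\le3/5$, since $F_{k+1}\le(2+\sigma^2)F_{k-1}$ for $k\ge2$.

**Theorem 3.3.** *Let $k\ge1$, $0<\mu\le\kappa$ and $\sigma=\mu/\kappa$.*

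(a) *There is a $k$-scheme such that $\|Sx-q\|\le\theta_k\|x-q\|$ for all $(C,f)\in\mathcal M(\kappa,\mu)$ and $x\in\mathcal H$, where $q$ is the solution.*

(b) *For every $\varepsilon>0$, there is a polytope $C\ni0$ in a Euclidean space with the following property. For every deterministic or randomized $k$-method, there is an $f$ with $(C,f)\in\mathcal M(\kappa,\mu)$ and solution $q\ne0$ such that the output $z$ from $x=0$ satisfies*

$$\mathbb E\|z-q\|\ge(\theta_k-\varepsilon)\|x-q\|.$$

One sequence governs both parts. Let

$$\tau:=\max\Big\{\sigma,\sqrt{F_{k-1}/F_{k+1}}\Big\}\in\,]0,1],$$

$$a_{k+1}:=1,\qquad a_k:=\tau,\qquad a_{i-1}:=\sigma a_i+a_{i+1}\quad(1\le i\le k).$$

By induction, $a_0=F_{i+1}a_i+F_ia_{i+1}$ and $a_1=F_ia_i+F_{i-1}a_{i+1}$ for $1\le i\le k$. Taking $i=k$ and inserting either value of $\tau$, we obtain

$$\frac{a_0a_1}\tau=\frac{(F_{k+1}\tau+F_k)(F_k\tau+F_{k-1})}{\tau}=\theta_k^{-2}.\tag{7}$$

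Summing $a_{j-1}a_j-a_ja_{j+1}=\sigma a_j^2$ gives

$$a_{i-1}a_i=\tau+\sigma\sum_{j=i}^ka_j^2\quad(1\le i\le k+1).\tag{8}$$

**Lemma 3.4.** *Define $b_1:=0$ and $b_{i+1}:=\dfrac{a_0a_1}{a_{i-1}a_{i+1}}-b_i$ for $1\le i\le k$. Then all $b_i$ are nonnegative and $(\tau-\sigma)b_{k+1}=0$.*

**Proof.** We have $F_{i+1}a_{i-1}-F_{i-1}a_{i+1}=\sigma(F_{i+1}a_i+F_ia_{i+1})=\sigma a_0$. Induction therefore gives

$$\sigma b_i=a_1\Big(\frac{F_i}{a_i}-\frac{F_{i-1}}{a_{i-1}}\Big)+(-1)^i\quad(1\le i\le k+1).$$

By Cassini's identity and $a_1=F_k\tau+F_{k-1}$,

$$\sigma b_{k+1}=F_k\big(F_{k+1}\tau-F_{k-1}/\tau\big).$$

Thus $b_{k+1}\ge0$, with equality if $\tau>\sigma$. Also $b_2=a_1/a_2>0$.

For the remaining weights, put $e_i:=a_{i-1}a_{i+1}-a_i^2$. Then $e_k=\sigma\tau+1-\tau^2>0$, and $e_i=a_{i+1}^2-a_ia_{i+2}=-e_{i+1}$ for $1\le i<k$. For these $i$, the difference $b_{i+2}-b_i$ has the sign of

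$$a_{i-1}a_{i+1}-a_ia_{i+2}=\sigma a_ia_{i+1}+(-1)^{k-i}e_k.$$

Along the indices with the parity of $k$, this expression is positive, so the weights increase from $b_1$ or $b_2$. Along the other indices it decreases, by (8). There the weights first rise and then fall, so their minimum is at an end. Each end is one of $b_1,b_2,b_{k+1}$, all of which are nonnegative. $\square$

**Proof of Theorem 3.3.** Recall that $\kappa=1$, so $\mu=\sigma$.

(a) Use (5) with the weights of Lemma 3.4. We have

$$m_i=\frac{a_0a_1}{a_{i-1}a_i}+\sigma b_i\quad(1\le i\le k+1).$$

Indeed, both sides equal $1$ for $i=1$. In passing from $i$ to $i+1$, the fraction increases by $\sigma(b_i+b_{i+1})$, so both sides increase by $2\sigma b_{i+1}$. Consequently, for $1\le i\le k$,

$$\frac{b_ia_{i-1}+b_{i+1}a_{i+1}}{a_i}=\sigma b_i+(b_i+b_{i+1})\frac{a_{i+1}}{a_i}=m_i.$$

By (7) and Lemma 3.4,

$$m_{k+1}-\tau b_{k+1}=\theta_k^{-2}+(\sigma-\tau)b_{k+1}=\theta_k^{-2}.$$

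Lemma 3.2 now gives $\|x-q\|^2\ge\theta_k^{-2}\|Sx-q\|^2$.

(b) We hide each coordinate of a chain among many others, as is usual in lower bounds for randomized methods (cf. [18]). The proof has three steps.

*Step 1: the parameters.* First take $p_j=a_j$ for $0\le j\le k$ and $p_{k+1}=\sqrt{\tau/\sigma}$. Then

$$p_{j-1}p_j\ge\sigma\sum_{l=j}^{k+1}p_l^2\quad(1\le j\le k+1).$$

For $j\le k$ this is the equality (8), and for $j=k+1$ it is equivalent to $\tau\ge\sigma$. By (7) and (8), $p_{k+1}^2=\theta_k^2\sum_{l=1}^{k+1}p_l^2$.

Replacing $p_j$ by $\omega^jp_j$, where $0<\omega<1$, makes all these inequalities strict. Taking $\omega$ close to $1$ and then $\delta>0$ small, we obtain positive numbers $p_j$ such that, with $P:=\sum_{l=1}^{k+1}p_l$,

$$p_{j-1}p_j>\sigma\sum_{l=j}^{k+1}p_l^2+2\delta P\quad(1\le j\le k+1),\tag{9}$$

$$p_{k+1}-\delta>\max\{\theta_k-\varepsilon,0\}\Big(\sum_{l=1}^{k+1}p_l^2\Big)^{1/2}.\tag{10}$$

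*Step 2: the operators.* Let $N$ be a large integer, $\mathcal H=(\mathbb R^N)^{k+1}$, and

$$C:=\Big\{u:\ u_{j,s}\ge0\text{ for all }j,s,\quad\sum_{s=1}^Nu_{j,s}\le p_j\text{ for all }j\Big\}.$$

Choose $s_1,\dots,s_{k+1}\in\{1,\dots,N\}$. Write $t_j=t_j(u):=u_{j,s_j}$, $t_0:=p_0$ and $\phi(r):=\max\{r-\delta,0\}$. For $u\in C$, define

$$f(u)_{j,s}:=\begin{cases}-\phi(t_{j-1})&\text{if }s=s_j,\\ \sigma\phi(u_{j,s})&\text{if }s\ne s_j,\end{cases}$$

and put $f(u):=f(P_Cu)$ elsewhere. Let $q\in C$ have the coordinates $q_{j,s_j}=p_j$ and all other coordinates zero.

On $C$, each coordinate of $f$ is a $1$-Lipschitz function of at most one coordinate of $u$, and no coordinate of $u$ is used twice. Hence $f$ is $1$-Lipschitz on $\mathcal H$.

Let $u\in C$. Since $\phi(r)\ge r-\delta$, $\sigma\le1$ and $\sum_{s\ne s_j}u_{j,s}\le p_j-t_j$, we have

$$\langle f(u),u-q\rangle-\sigma\|u-q\|^2\ge\sum_{j=1}^{k+1}\big[(t_{j-1}-2\delta)(p_j-t_j)-\sigma(p_j-t_j)^2\big].$$

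The right side is concave in each variable on $\prod_{j=1}^{k+1}[0,p_j]$, and it vanishes at $(p_1,\dots,p_{k+1})$. At any other vertex it is positive, by (9) applied to the first $j$ with $t_j=0$. By Proposition 2.3, $\operatorname{VIP}(C,f)=\{q\}$ and $(C,f)\in\mathcal M(1,\sigma)$.

*Step 3: what a method can learn.* Let $s_1,\dots,s_{k+1}$ be independent and uniformly distributed, and fix a deterministic method. For $1\le i\le k$, define $f_i$ in the same way as $f$, except that the formula $\sigma\phi(u_{j,s})$ is used for every $s$ when $j>i$. Then $f_i$ depends only on $s_1,\dots,s_i$, and

$$f(u)=f_i(u)\quad\text{whenever }t_j(P_Cu)\le\delta\text{ for all }j\ge i.\tag{11}$$

Run the method with its $i$th evaluation answered by $f_i$. Let $w_1,\dots,w_k$ be the evaluation points and $w_{k+1}$ the output. The point $w_i$ depends only on $s_1,\dots,s_{i-1}$. At most $p_j/\delta$ coordinates in block $j$ of $P_Cw_i$ exceed $\delta$. Therefore, with probability at least $1-(k+1)P/(\delta N)$,

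$$t_j(P_Cw_i)\le\delta\quad\text{for all }1\le i\le j\le k+1.$$

On this event, (11) and induction show that the run with $f$ is the same as this run. Its output $z=w_{k+1}$ satisfies

$$\|z-q\|\ge\|P_Cz-q\|\ge p_{k+1}-\delta.$$

By (10), we can fix $N$, independently of the method, so that the average of $\|z-q\|$ over $s_1,\dots,s_{k+1}$ is at least $(\theta_k-\varepsilon)\|q\|$. Here $\|q\|$ does not depend on the $s_j$. Averaging over a random choice of the method preserves this bound. Hence some choice of $s_1,\dots,s_{k+1}$ has the required property. $\square$

**Remark 3.5.**

(1) Since $F_k^{1/k}\to\sqrt{1+\sigma^2/4}+\sigma/2$, the optimal rate is
$$\lim_{k\to\infty}\theta_k^{1/k}=\sqrt{1+\sigma^2/4}-\sigma/2<(1+\sigma)^{-1/2}.$$
So the rate in [5] can be improved for every $\sigma\in\,]0,1]$, but not to first order in $\sigma$.

(2) From $F_{2n}=n\sigma+O(\sigma^3)$ and $F_{2n+1}=1+O(\sigma^2)$, we get $\theta_k=1-h_k\sigma+O(\sigma^2)$ for fixed $k$. Thus the constant of Theorem 3.1 also limits line searches, adaptive steps and randomization.

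(3) The value $\theta_1=(1+\sigma^2)^{-1/2}$ is the known factor for a projected forward step [3]. Part (b) shows that it is optimal on $\mathcal M(\kappa,\mu)$.

## 4. Split problems and monotone operators

### 4.1. The split variational inequality problem

The threshold $h_k/\kappa$ also governs the convergence of (1).

**Corollary 4.1.**

(a) *Let $(C,f),(Q,g)\in\mathcal M(\kappa,0)$. Assume that each of $f$ and $g$ is monotone on its constraint set or acts on a finite-dimensional space, and that the solution set $\Gamma$ of SVIP is nonempty. Let $U$ and $T$ be the operators constructed in Theorem 3.1(b) from these pairs, with $k\ge2$ and $0<\lambda<h_k/\kappa$. If $\gamma$ and $\{\alpha_n\}$ are as in Theorem 1.1, then (1) converges strongly to $P_\Gamma x_0$.*

(b) *Let a $k$-scheme have step $\lambda>h_k/\kappa$, and let $A=I$ on $\mathbb R^{k+1}$. There are $(Q,g)\in\mathcal M(\kappa,0)$, an affine contraction $U$ and $\gamma\in\,]0,1[$ with the following properties. We have $\operatorname{Fix}(U)=\operatorname{VIP}(Q,g)=\{q\}$ with $q\ne0$. If $T$ is the operator of the scheme for $(Q,g)$ and $x_0=0$, then (1) gives $x_n=0$ for all $n$, whatever $\{\alpha_n\}$ is.*

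We need the following known lemma.

**Lemma 4.2.** (See [6, Lemma 4.2].) *Suppose that $f$ is monotone and Lipschitz on $C$ and $b>0$. If $u_n\in C$, $u_n\rightharpoonup\hat x$ and $u_n-P_C(u_n-bf(u_n))\to0$, then $\hat x\in\operatorname{VIP}(C,f)$.*

**Proof of Corollary 4.1.** (a) By Theorems 1.1 and 3.1, only demiclosedness remains to be checked. Let $z_n\rightharpoonup\hat x$ and $z_n-Uz_n\to0$, and put $u_n:=P_Cz_n$. By (6),

$$z_n-u_n\to0\quad\text{and}\quad u_n-P_C(z_n-b_2f(u_n))\to0.$$

Hence $u_n\rightharpoonup\hat x$ and $u_n-P_C(u_n-b_2f(u_n))\to0$. Lemma 4.2, or continuity in finite dimensions, gives $\hat x\in\operatorname{VIP}(C,f)=\operatorname{Fix}(U)$. The same argument applies to $T$.

(b) Let $(Q,g)$ be the pair from Theorem 3.1(a). Choose $\gamma<1$ so close to $1$ that $w:=\gamma T0$ satisfies $\|w-q\|>\|q\|$. Then

$$Uz:=q-\frac{\langle z-q,w-q\rangle}{\|w-q\|^2}\,q$$

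is a contraction with $Uq=q$ and $Uw=0$. Thus $x_n=0$ implies $x_{n+1}=0$. $\square$

### 4.2. Monotone operators

Let $h_k^{\mathrm{mon}}/\kappa$ be the supremum of the steps of $k$-schemes which satisfy (2) for all closed convex sets and all monotone $\kappa$-Lipschitz operators. Clearly $h_k^{\mathrm{mon}}\ge h_k$. By Theorem 3.1, any improvement must use more of monotonicity than (3). We show that an improvement exists.

**Proposition 4.3.** *For every $k\ge1$,*

$$0.503\,(k-1)\le h_k^{\mathrm{mon}}\le\frac{4k}{3\sqrt3}.$$

*In particular, $h_k^{\mathrm{mon}}>h_k$ for $k\ge168$.*

**Proof.** For the first inequality we may assume $n:=k-1\ge1$. Put $\eta:=0.503$. We use the forward-reflected-backward recursion of Malitsky and Tam [7]:

$$y_0=y_1=P_Cx,\qquad y_{i+1}=P_C\big(y_i-\eta(2f(y_i)-f(y_{i-1}))\big)\quad(1\le i\le n).$$

Write

$$D_i:=y_{i+1}-y_i,\quad E_i:=\eta\big(f(y_{i+1})-f(y_i)\big),\quad R_i:=D_i+2E_{i-1},\quad z_i:=y_i-E_{i-1}.$$

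Then $Sx:=z_k$ is a $k$-scheme with step $\eta n$. Let $d^2:=\sum_{i=1}^n\|D_i\|^2$ and $r^2:=\sum_{i=1}^n\|R_i\|^2$, where $d,r\ge0$.

For $1\le i\le n$, the vector $\nu_{i+1}:=z_i-\eta f(y_i)-y_{i+1}$ satisfies $\langle\nu_{i+1},y_{i+1}-u\rangle\ge0$ for all $u\in C$. Since $z_i-z_{i+1}=\nu_{i+1}+\eta f(y_{i+1})$, every solution $q$ satisfies $\langle z_i-z_{i+1},y_{i+1}-q\rangle\ge0$. Equivalently,

$$\|z_i-q\|^2-\|z_{i+1}-q\|^2\ge\|D_i+E_{i-1}\|^2-\|E_i\|^2.$$

Sum over $i$, using $z_1=P_Cx$, $E_0=0$, $\|E_i\|\le\eta\|D_i\|$ and

$$2\big(\|D_i+E_{i-1}\|^2-\|E_{i-1}\|^2\big)=\|R_i\|^2+\|D_i\|^2-4\|E_{i-1}\|^2.$$

This gives

$$2\big(\|x-q\|^2-\|Sx-q\|^2\big)\ge r^2+(1-4\eta^2)d^2+2\eta^2\|D_n\|^2.\tag{12}$$

We next bound $r$ from below. For $2\le i\le n$, we have $2(\nu_{i+1}-\nu_i)=D_{i-1}+R_{i-1}-2R_i$. Let $2\le i\le n-1$. Adding the inequalities $\langle\nu_i,y_i-y_{i+2}\rangle\ge0$, $\langle\nu_{i+1},D_i\rangle\ge0$ and $\langle\nu_{i+2},D_{i+1}\rangle\ge0$ yields

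$$\langle D_{i-1}+R_{i-1}-2R_i,D_i+D_{i+1}\rangle+\langle D_i+R_i-2R_{i+1},D_{i+1}\rangle\ge0.$$

Monotonicity between $y_{i-1}$ and $y_{i+1}$ reads

$$\langle R_i+R_{i+1}-D_i-D_{i+1},D_{i-1}+D_i\rangle\ge0.$$

The sum of these two inequalities is

$$\|D_i\|^2\le\langle R_{i-1},D_i+D_{i+1}\rangle+\langle R_i,D_{i-1}-D_i-D_{i+1}\rangle+\langle R_{i+1},D_{i-1}+D_i-2D_{i+1}\rangle.$$

Also $\|D_1\|^2=\|R_1\|\|D_1\|$. Summing over $1\le i\le n-1$ and applying the Cauchy–Schwarz inequality, we get

$$d^2-\|D_n\|^2\le9rd\le\tfrac12d^2+\tfrac{81}2r^2.$$

Hence $81r^2\ge d^2-2\|D_n\|^2$. Since $\frac1{81}\le\eta^2$ and $4\eta^2\le\frac{82}{81}$, the right side of (12) is nonnegative. This proves (2).

The second inequality is an instance of the half-disc argument of [15]. Take $C=\mathcal H=\mathbb C$ and $f(u)=\zeta u$, where $\zeta\in K:=\{|\zeta|\le1,\ \operatorname{Re}\zeta\ge0\}$. A $k$-scheme with step $\lambda$ acts as multiplication by a polynomial $\Pi(\zeta)=1-\lambda\zeta+\cdots$ of degree at most $k$, and (2) gives $|\Pi|\le1$ on $K$. Bernstein's lemma [13, Theorem 5.5.7] then gives $|\Pi|\le e^{kG}$ off $K$, where $G$ is the Green function of the complement of $K$ with pole at infinity.

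The function $\big(\mathrm i(\zeta-\mathrm i)/(\zeta+\mathrm i)\big)^{2/3}$ maps this complement onto the upper half-plane and sends $\infty$ to $e^{\mathrm i\pi/3}$. Therefore, as $s\downarrow0$,

$$G(-s)=\log\frac{\sin(\frac\pi3+\frac23\arctan s)}{\sin(\frac\pi3-\frac23\arctan s)}=\frac{4s}{3\sqrt3}+O(s^2).$$

Comparing with $\Pi(-s)=1+\lambda s+O(s^2)$ gives $\lambda\le4k/(3\sqrt3)$. $\square$

**Remark 4.4.** The constant $0.503$ has not been optimized, and we have not determined $h_k^{\mathrm{mon}}$. The examples in Section 3 use the constraint set, so we also make no claim of exactness for the subclass $C=\mathcal H$.

## References

[1] Y. Censor, A. Gibali, S. Reich, Algorithms for the split variational inequality problem, *Numer. Algorithms* 59 (2012) 301–323.

[2] Y. Drori, A. Taylor, On the oracle complexity of smooth strongly convex minimization, *J. Complexity* 68 (2022) 101590.

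[3] P.D. Khanh, P.T. Vuong, Modified projection method for strongly pseudomonotone variational inequalities, *J. Global Optim.* 58 (2014) 341–350.

[4] G.M. Korpelevich, An extragradient method for finding saddle points and for other problems, *Ekonom. i Mat. Metody* 12 (1976) 747–756.

[5] G. Kotsalis, G. Lan, T. Li, Simple and optimal methods for stochastic variational inequalities, I: Operator extrapolation, *SIAM J. Optim.* 32 (2022) 2041–2073.

[6] R. Kraikaew, S. Saejung, On split common fixed point problems, *J. Math. Anal. Appl.* 415 (2014) 513–524.

[7] Y. Malitsky, M.K. Tam, A forward-backward splitting method for monotone inclusions without cocoercivity, *SIAM J. Optim.* 30 (2020) 1451–1472.

[8] A.S. Nemirovsky, D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[9] Yu. Nesterov, Dual extrapolation and its applications to solving variational inequalities and related problems, *Math. Program.* 109 (2007) 319–344.

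[10] J. Park, E.K. Ryu, Exact optimal accelerated complexity for fixed-point iterations, in: *Proceedings of the 39th International Conference on Machine Learning*, 2022.

[11] L.D. Popov, A modification of the Arrow–Hurwicz method for search of saddle points, *Math. Notes* 28 (1980) 845–848.

[12] A. Rakhlin, K. Sridharan, Online learning with predictable sequences, in: *Proceedings of the 26th Conference on Learning Theory*, 2013.

[13] T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, Cambridge, 1995.

[14] Y. Shehu, The sharp step-size constant for one-call reflection splittings on monotone inclusions, arXiv:2609.18373, 2026.

[15] H. Shugart, J.M. Altschuler, Min-max optimization is strictly easier than variational inequalities, arXiv preprint, 2025.

[16] M.V. Solodov, B.F. Svaiter, A new projection method for variational inequality problems, *SIAM J. Control Optim.* 37 (1999) 765–776.

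[17] C. Song, Z. Zhou, Y. Zhou, Y. Jiang, Y. Ma, Optimistic dual extrapolation for coherent non-monotone variational inequalities, in: *Advances in Neural Information Processing Systems* 33, 2020.

[18] B. Woodworth, N. Srebro, Tight complexity bounds for optimizing composite objectives, in: *Advances in Neural Information Processing Systems* 29, 2016.

[19] J. Zhang, M. Hong, S. Zhang, On lower iteration complexity bounds for the convex concave saddle point problems, *Math. Program.* 194 (2022) 901–935.
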